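\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
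\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Minimal Monotone Stencils for High-Dimensional Second-Order
Hamilton--Jacobi--Bellman Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the Motzkin--Wasow stencil-width problem in every dimension.
For all $d\ge2$, the stencil $\{-W,\ldots,W\}^d$ carries a monotone consistent
approximation of every diffusion operator with ellipticity ratio at most
$\kappa$ if and only if $\kappa\le(W+\sqrt{W^2+1})^2$.
The minimal width is therefore $\lceil(\kappa-1)/(2\sqrt\kappa)\rceil$,
independently of $d$. This value was known in the plane, while the bounds in
higher dimensions had dimension-dependent constants.
The construction applies the biased-sign rule of a uniformized first-order
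scheme to a random displacement, and artificial viscosity makes the resulting
diagonal error the same for all controls. The total jump rate of the diffusion
part depends on neither the control nor the dimension.
The exact threshold comes from a constrained extension of a theorem of Ball and
Prodromou.
We also determine how many directions a stencil needs when it is not restricted
to a lattice. For fixed $\kappa$, the answer is $S(\kappa)^{d/2}$ up to a
polynomial factor, where $S$ is Specht's ratio. Polynomially many directions
suffice precisely when $\kappa=1+O(\sqrt{\log d/d})$.
Both lower bounds extend to nonlinear schemes with adaptive queries.
\end{abstract}

\medskip
\noindent\textbf{Keywords:}
monotone finite differences, wide stencils, stochastic optimal control,
Markov-chain approximation, artificial viscosity, sections of the cube

\medskip
\noindent\textbf{Mathematics Subject Classification:}
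65N06, 65M06, 49L25, 60J27, 52A40

\section{Introduction}
\label{sec:introduction}

The convergence theory for viscosity solutions of Hamilton--Jacobi--Bellman
(HJB) equations rests on monotone schemes \cite{barles1991}, which for a
controlled diffusion are generators of controlled Markov chains
\cite{kushner2001}. Motzkin and Wasow \cite{motzkin1953} showed in 1953 that no
fixed stencil gives such an approximation of $\tr(aD^2v)$ for all positive
definite matrices $a$. They also showed that some finite stencil works for all
$a$ with $I\preceq a\preceq\kappa I$. The problem of finding the smallest such
stencil was taken up by Kocan \cite{kocan1995}. To our knowledge, the minimal
width has been determined only for $d=2$, and no bound independent of $d$ was
available.

Our starting point is the treatment of first-order equations by Kim, Kim, Cho,
and Kim \cite{kim2026}. They realize a controlled drift as the bias of a random
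sign. The sign has the same square for every control, so the price of
monotonicity is a fixed diagonal viscosity, and one Poisson clock serves all
policies. Their residual needs $2d+1$ evaluations at shifts of length $h$, in
any dimension. We use this mechanism for controlled diffusion, which their paper
does not treat. When the biases are random and correlated, the signs reproduce
all mixed second derivatives exactly, and their own noise affects only the
diagonal. Bounding that noise sharply solves the width problem.

\subsection{Contributions}

Let $W_d(\kappa)$ be the least $W$ for which $\{-W,\ldots,W\}^d$ serves all
matrices $I\preceq a\preceq\kappa I$. Theorem~\ref{thm:width} states that
\begin{equation}
 W_d(\kappa)=\left\lceil\frac{\kappa-1}{2\sqrt\kappa}\right\rceil
 \qquad(d\ge2,\ \kappa>1).
 \label{eq:width-formula}
\end{equation}
For example, shifts in $\{-1,0,1\}^d$ suffice exactly up to
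$\kappa=3+2\sqrt2$ in every dimension. We also obtain the smallest artificial
viscosity and the smallest consistency error for degenerate diffusions on a
stencil of given width. The main new tool is Theorem~\ref{thm:moments}, which
produces a random vector in the cube with prescribed second moments and a
separate cost constraint on each coordinate.

The small number of evaluations in \cite{kim2026} has no analogue for diffusion.
Let $K_d(\kappa)$ be the least number of directions in $\R^d$ that serve the same
class of matrices. Section~\ref{sec:count} shows that, for fixed $\kappa>1$,
\begin{equation}
 \log K_d(\kappa)=\frac d2\log S(\kappa)+O(\log d),
 \qquad
 S(\kappa):=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\log\kappa}>1.
 \label{eq:count-formula}
\end{equation}
The lower bound also applies to the variance of Monte Carlo schemes that
reweight one control-independent sampling law with nonnegative weights.

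\subsection{Scope of the Analysis}

The results concern schemes that are monotone and pointwise consistent. They
are not lower bounds for arbitrary HJB solvers. The width is determined
exactly, and the number of directions up to the factor shown in
\eqref{eq:count-bounds}; the two bounds use different stencils. Our weights
solve a finite linear feasibility problem, but we do not give an algorithm that
finds them in time polynomial in $d$.

\section{Relation to Existing Stencil Constructions and Convex-Geometric Bounds}
\label{sec:related}

Kuo and Trudinger \cite{kuo1992} used the Motzkin--Wasow theorem to discretize
fully nonlinear equations. Kocan \cite{kocan1995} bounded the minimal width in
terms of the ellipticity, with upper bounds that deteriorate in higher
dimensions. Bonnans and Zidani \cite{bonnans2003} described the matrices served
by a stencil as a polyhedral cone. In the plane, the threshold behind
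\eqref{eq:width-formula} follows from the largest angle between neighboring
stencil directions; see Weickert \cite{weickert1998} and the Stern--Brocot
construction of \cite{bonnans2004}. Our obstruction is this planar one, and the
new statement is that no dimension produces a stronger one. Lattice reduction
gives sparse decompositions in higher dimensions
\cite{fehrenbach2014,mirebeau2019}. The best general estimate we know from that
theory bounds the Euclidean length of the offsets by $C_d\sqrt\kappa$
\cite{mirebeau2018,bonnansvoronoi}.

Replacing a point by a random neighboring lattice point with the same mean is
randomized rounding \cite{raghavan1987}. In semi-Lagrangian schemes it appears
as multilinear interpolation \cite{debrabant2013}. Applied separately to the
eigenvectors of $a$, it accumulates $d$ interpolation errors. We avoid this
accumulation by an idea of Ball and Prodromou \cite{ball2009}. They proved that
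for every subspace $E\subset\R^d$ and every positive semidefinite form $q$ on
$E$, some $x\in E\cap[-1,1]^d$ satisfies $q(x)\ge\tr q$. By duality, this is the
case of zero cost in Theorem~\ref{thm:moments}. The use of an extremal form and
of a count of active constraints at its contact points is adapted from their
work. The coordinate costs are new, and they give the exact threshold
(Remark~\ref{rem:role}).

Probabilistic schemes with a control-independent sampling law are monotone under
restrictions on the diffusion that become severe in high dimensions
\cite{fahim2011,guo2015}. Akian and Fodjo \cite{akian2018} relax them by using
weights of higher degree. Theorem~\ref{thm:weights} quantifies the cost of such
a relaxation. Superpolynomial lower bounds for polyhedral approximations of the
positive semidefinite cone are due to Aubrun and Szarek \cite{aubrun2017} and
Fawzi \cite{fawzi2021}. We treat the smaller set of matrices with bounded
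condition number and identify the exponent. Our upper bound uses the random
sampling method for $\eps$-nets \cite{haussler1987}.

\section{Problem Formulation and Stencil Cones}
\label{sec:problem}

\subsection{Admissible Stencils}

Throughout, $d\ge2$, $\kappa>1$, and $W$ is a positive integer. The symmetric
$d\times d$ matrices form a space of dimension $D=d(d+1)/2$. We write
$M=M_+-M_-$ for the decomposition into positive and negative parts,
$\norm{M}$ for the operator norm, and $|z|$ for the Euclidean norm. Put
\[
 \cA_\kappa:=\{a:I\preceq a\preceq\kappa I\},
 \qquad
 Q_W:=\{-W,\ldots,W\}^d.
\]
A stencil is a finite set $\cZ\subset\R^d$. Its cone is
\[
 \cK(\cZ):=\Bigl\{\sum_{z\in\cZ}\rho_zzz^\top:\rho_z\ge0\Bigr\}.
\]
If $a=\sum_z\rho_zzz^\top\in\cK(\cZ)$, then
\begin{equation}
 \sum_{z\in\cZ}\rho_z\frac{v(x+hz)-2v(x)+v(x-hz)}{h^2}
 =\tr\bigl(aD^2v(x)\bigr)+O(h^2)
 \label{eq:linear-scheme}
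\end{equation}
for $v\in C^4$, and all neighbor coefficients are nonnegative. Conversely, if
$h^{-2}\sum_zc_z[v(x+hz)-v(x)]$ with $c_z\ge0$ is consistent with $\tr(aD^2v)$,
testing on quadratic forms gives $a\in\cK(\cZ)$.

We call $\cZ$ \emph{$\kappa$-admissible} if $\cA_\kappa\subset\cK(\cZ)$.
Thus $W_d(\kappa)$ is the least $W$ for which $Q_W$ is $\kappa$-admissible, and
$K_d(\kappa)$ is the least cardinality of a $\kappa$-admissible stencil.
The constants associated with width $W$ are
\[
 \nu_W:=\frac{\sqrt{1+W^{-2}}-1}{2},
 \qquad
 \kappa_W:=\bigl(W+\sqrt{W^2+1}\bigr)^2,
 \qquad
 R_W:=5+4\nu_W.
\]
They satisfy
\begin{equation}
 4W^2\nu_W(1+\nu_W)=1,
 \qquad
 \kappa_W=1+\frac1{\nu_W},
 \qquad
 R_W=1+\frac1{W^2\nu_W}.
 \label{eq:identities}
\end{equation}

\subsection{Nonlinear and Adaptive Schemes}

The Bellman operator with control set $\cA_\kappa$ is Pucci's operator
$\max_{a\in\cA_\kappa}\tr(aD^2v)$. A \emph{monotone consistent scheme} for it at
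the origin is a family of maps $F_h:C(\R^d)\to\R$ with two properties. First,
$F_h[v]\le F_h[w]$ whenever $v\le w$ and $v(0)=w(0)$. Second, for every
symmetric $M$,
\[
 F_h\bigl[\tfrac12x^\top Mx\bigr]\longrightarrow
 \max_{a\in\cA_\kappa}\tr(aM)\qquad\text{as }h\downarrow0.
\]
The scheme \emph{uses $K$ queries} if each $F_h$ is evaluated by a deterministic
procedure that reads $v(0)$ and at most $K$ other values of $v$. Each query
point may depend on the preceding answers. Given a $\kappa$-admissible stencil
$\cZ$, the supremum over $a$ of the left side of \eqref{eq:linear-scheme} is such
a scheme with $2|\cZ|$ queries.

Neither nonlinearity nor adaptivity removes the need for an admissible stencil.

\begin{lemma}
\label{lem:adaptive}
If a monotone consistent scheme for Pucci's operator uses $K$ queries, then
$K\ge K_d(\kappa)$. If all its query points lie in $hQ_W$, then
$W\ge W_d(\kappa)$.
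\end{lemma}

\begin{proof}
Run the procedure on $v=0$ and normalize its nonzero query points to unit
length. Along a sequence $h\downarrow0$, their number is constant and they
converge. Let $\cZ$ be the set of limits. It has at most $K$ elements, and in
the second case $\cK(\cZ)\subset\cK(Q_W)$. It suffices to show that $\cZ$ is
$\kappa$-admissible.

Suppose that $a\in\cA_\kappa\setminus\cK(\cZ)$. Farkas' lemma gives $M$ with
$\tr(aM)>0$ and $z^\top Mz\le0$ on $\cZ$. After subtracting a small multiple of
$I$, we may assume that $z^\top Mz<0$ on $\cZ$. Let $\phi(x)=\frac12x^\top Mx$.
For small $h$ in the sequence, $\max\{\phi,0\}$ vanishes at every point read on
input $0$, so the procedure returns the same value on both inputs. Hence
\[
 F_h[\phi]\le F_h[\max\{\phi,0\}]=F_h[0]\longrightarrow0.
\]
Consistency gives $\lim F_h[\phi]\ge\tr(aM)>0$, a contradiction.
\end{proof}

\section{Bounded Random Vectors with Prescribed Second Moments}
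\label{sec:moments}

\subsection{Coordinate Costs}

We will represent a diffusion matrix by a random point of the cube and then move
that point to the lattice. The following condition describes the cost of the
move in one coordinate.

\begin{assumption}[Coordinate cost]
\label{ass:cost}
The function $\psi:[-1,1]\to[0,\infty)$ is continuous, even, and concave on
$[0,1]$. Moreover, $\psi(0)=\psi(1)=0$ and $\psi(t)\le1+t^2$ for all $t$.
\end{assumption}

In particular,
\begin{equation}
 \one_{\{t\in\{-1,0,1\}\}}\le1+t^2-\psi(t),
 \qquad |t|\le1.
 \label{eq:pointwise}
\end{equation}

\subsection{The Constrained Moment Theorem}

All $d$ costs can be controlled at once, with no loss in the size of the cube.

\begin{theorem}
\label{thm:moments}
Under Assumption~\ref{ass:cost}, for every matrix $0\preceq b\preceq I$ there is
a random vector $X\in[-1,1]^d$ such that
\[
 \E XX^\top=b,
 \qquad
 \E\psi(X_i)\le1\quad(i=1,\ldots,d).
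\]
\end{theorem}

\begin{proof}
Call a law on $[-1,1]^d$ feasible if $\E\psi(X_i)\le1$ for every $i$. Let $\cC$
be the set of matrices $\E XX^\top$ of feasible laws. The feasible laws form a
weakly compact convex set containing the point mass at $0$. Thus $\cC$ is
compact and convex and contains $0$. By the bipolar theorem, a matrix $b$
belongs to $\cC$ if and only if $\tr(bM)\le1$ for every $M$ in
\[
 \cC^\circ:=\{M=M^\top:\tr(cM)\le1\text{ for all }c\in\cC\}.
\]
For $0\preceq b\preceq I$ we have $\tr(bM)\le\tr M_+$. It therefore suffices to
prove that $\tr M_+\le1$ on $\cC^\circ$.

\emph{Step 1: an extremal form.}
Fix $0<\eta<1$ and define
\[
 \Phi(M):=\tr M_+-\eta\tr M_-
 =\max_{\eta I\preceq c\preceq I}\tr(cM).
\]
For a unit vector $u$, the uniform law on $\{0,u\}$ is feasible, because
$\psi\le2$ and $\psi(0)=0$. Hence $M\preceq2I$ on $\cC^\circ$, and the set
$\{M\in\cC^\circ:\Phi(M)\ge0\}$ is compact. It contains $I/d$, and
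$\Phi(I/d)=1$. Consequently, $\Phi$ attains its maximum $\theta\ge1$ over
$\cC^\circ$ at some matrix $M_*$.

Let $P$ be the orthogonal projection onto the span of the eigenvectors of $M_*$
with positive eigenvalues. Its rank $k$ is at least $1$, since $\theta>0$. Set
$c_*=P+\eta(I-P)$. For $M\in\cC^\circ$,
\[
 \tr(c_*M)\le\Phi(M)\le\theta=\tr(c_*M_*).
\]
Thus $c_*/\theta\in\cC$. Choose a feasible $X$ with $\E XX^\top=c_*/\theta$.
Then $\E X^\top M_*X=1$. Since $M_*\in\cC^\circ$, the law of $X$ maximizes this
expectation among feasible laws.

\emph{Step 2: multipliers.}
This maximization is linear in the law and has $d$ linear constraints, all
strictly satisfied by the point mass at $0$. Lagrange duality gives
$\lambda_1,\ldots,\lambda_d\ge0$ such that
\begin{equation}
 \E\psi(X_i)=1\quad\text{whenever }\lambda_i>0,
 \label{eq:slackness}
\end{equation}
and such that the law of $X$ maximizes $\E\Psi(X)$ among all laws on the cube,
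where
\[
 \Psi(x):=x^\top M_*x-\sum_{i=1}^d\lambda_i\psi(x_i).
\]
Hence $X$ is almost surely a maximizer of $\Psi$ on $[-1,1]^d$.

\emph{Step 3: pinned coordinates.}
Say that $i$ is \emph{pinned} at $x$ if $|x_i|=1$, or if $x_i=0$ and
$\lambda_i>0$. We claim that every maximizer $x$ of $\Psi$ has at least $k$
pinned indices. Otherwise, some $y\ne0$ in the range of $P$ vanishes at all
pinned indices. For small $|t|$, the point $x+ty$ remains in the cube. Each
function $t\mapsto\lambda_i\psi(x_i+ty_i)$ is concave near $0$: it is constant
if $i$ is pinned or $\lambda_i=0$, and in the remaining case $0<|x_i|<1$. Since
$y^\top M_*y>0$, the function $t\mapsto\Psi(x+ty)$ is strictly convex near $0$.
It cannot have a maximum there, which proves the claim.

\emph{Step 4: the trace estimate.}
For every $i$,
\begin{equation}
 \Pp(i\text{ is pinned at }X)\le\E X_i^2.
 \label{eq:pinned}
\end{equation}
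If $\lambda_i=0$, the event is $\{|X_i|=1\}$ and the bound is immediate. If
$\lambda_i>0$, take expectations in \eqref{eq:pointwise} and use
\eqref{eq:slackness}. Summing \eqref{eq:pinned} and applying Step~3 gives
\[
 k\le\E|X|^2=\frac{k+\eta(d-k)}{\theta}.
\]
Therefore $\theta\le1+\eta d$. Every $M\in\cC^\circ$ now satisfies
$\tr M_+\le1+\eta d+\eta\tr M_-$. Letting $\eta\downarrow0$ with $M$ fixed
completes the proof.
\end{proof}

\section{Uniformized Jump Laws and the Minimal Width}
\label{sec:width}

\subsection{The Sign Rule and Its Variance}

The first-order chain of \cite{kim2026} chooses a sign $\Sigma_i$ according to
\begin{equation}
 \Pp(\Sigma_i=\pm1)=\frac{1\pm\xi_i}{2},
 \qquad |\xi_i|\le1,
 \label{eq:sign-rule}
\end{equation}
where $\xi_i$ is the normalized drift in coordinate $i$. We apply this rule in
all coordinates at once. Given $x\in[-1,1]^d$, write $Wx_i=m_i+\xi_i/2$ with
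$m_i\in\Z+\frac12$, $|m_i|<W$, and $|\xi_i|\le1$, taking the smaller $m_i$ if
there are two choices. Draw independent signs by \eqref{eq:sign-rule} and set
$Z_i=m_i+\Sigma_i/2$. Then $Z\in Q_W$ and $\E Z=Wx$. The variance of $Z_i$ is
$(1-\xi_i^2)/4$, so
\begin{equation}
 \E ZZ^\top=W^2xx^\top+\diag\bigl(r_i(1-r_i)\bigr),
 \qquad r_i:=\dist(Wx_i,\Z).
 \label{eq:rounding}
\end{equation}
Define
\begin{equation}
 \gamma:=W^2\nu_W,
 \qquad
 s(t):=\min\bigl\{W|t|,\,W(1-|t|),\,\tfrac12\bigr\},
 \qquad
 \psi(t):=\frac{s(t)(1-s(t))}{\gamma}.
 \label{eq:psi}
\end{equation}

The choice of $\nu_W$ makes this function a valid coordinate cost.

\begin{lemma}
\label{lem:psi}
The function $\psi$ in \eqref{eq:psi} satisfies Assumption~\ref{ass:cost}, and
$r_i(1-r_i)\le\gamma\psi(x_i)$ in \eqref{eq:rounding}.
\end{lemma}

\begin{proof}
The function $s$ is even, concave on $[0,1]$, and zero at $0$ and $1$. The map
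$r\mapsto r(1-r)$ is increasing and concave on $[0,\frac12]$. Hence $\psi$ has
the same three properties as $s$. Since $0$ and $\pm W$ are integers,
$r_i\le s(x_i)$, which gives the variance bound.

It remains to show that $\psi(t)\le1+t^2$. For $0\le t\le t_0:=1/(2W)$ we have
$s(t)=Wt$, and \eqref{eq:identities} yields
\[
 \gamma(1+t^2)-Wt(1-Wt)
 =W^2\bigl(\sqrt{1+\nu_W}\,t-\sqrt{\nu_W}\bigr)^2\ge0.
\]
For $t\ge t_0$, we have $\psi(t)\le\psi(t_0)\le1+t_0^2\le1+t^2$.
\end{proof}

\subsection{A Jump Law with Control-Independent Rate}

We now randomize $x$ and add artificial viscosity until the diagonal error is
the same multiple of $I$ for every matrix.

\begin{theorem}
\label{thm:jump-law}
For every $a\in\cA_{\kappa_W}$ there is a probability distribution $p_a$ on
$Q_W$ with $p_a(z)=p_a(-z)$ and
\begin{equation}
 a=R_W\sum_{z\in Q_W}p_a(z)\,zz^\top.
 \label{eq:jump-law}
\end{equation}
It can be supported on at most $D+1$ pairs $\{z,-z\}$.
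\end{theorem}

\begin{proof}
Put $b=\nu_W(a-I)$. By \eqref{eq:identities}, $0\preceq b\preceq I$. Take $X$
from Theorem~\ref{thm:moments} with the cost \eqref{eq:psi}. Conditionally on
$X$, construct $Z$ by the sign rule at $x=X$. By \eqref{eq:rounding} and
Lemma~\ref{lem:psi},
\[
 \E ZZ^\top=W^2b+\diag(\gamma_1,\ldots,\gamma_d),
 \qquad
 0\le\gamma_i\le\gamma\,\E\psi(X_i)\le\gamma.
\]
Let $Z'\in\{-1,0,1\}^d$ have independent symmetric coordinates with
$\Pp(Z_i'\ne0)=1-\gamma_i/\gamma$. Then
\[
 \E ZZ^\top+\gamma\,\E Z'Z'^\top=W^2b+\gamma I=\gamma a.
\]
Mix the laws of $Z$ and $Z'$ with weights $1/(1+\gamma)$ and
$\gamma/(1+\gamma)$. The mixture satisfies \eqref{eq:jump-law}, because
$R_W=(1+\gamma)/\gamma$. Carath\'eodory's theorem reduces its support to $D+1$
points without changing its second moments. Multiplication by an independent
uniform sign makes it symmetric.
\end{proof}

\subsection{The Sharp Threshold}

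A single quadratic inequality in two coordinates shows that the preceding range
of matrices cannot be enlarged.

\begin{theorem}
\label{thm:width}
For every $d\ge2$, the stencil $Q_W$ is $\kappa$-admissible if and only if
$\kappa\le\kappa_W$. Consequently, \eqref{eq:width-formula} holds.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:jump-law}. For necessity, let $M_W$ be the
symmetric matrix with $z^\top M_Wz=Wz_2^2-z_1z_2$. For $z\in Q_W$, we have
$Wz_2^2\ge W|z_2|\ge z_1z_2$. Hence
\begin{equation}
 \tr(cM_W)\ge0\qquad\text{for all }c\in\cK(Q_W).
 \label{eq:obstruction}
\end{equation}
The nonzero eigenvalues of $M_W$ are $\mu_+$ and $-\mu_-$, where
$\mu_\pm=(\sqrt{W^2+1}\pm W)/2$ and $\mu_+/\mu_-=\kappa_W$. Let $u$ be a unit
eigenvector for $-\mu_-$. The matrix $a=I+(\kappa-1)uu^\top$ lies in
$\cA_\kappa$, and $\tr(aM_W)=\mu_+-\kappa\mu_-$ is negative for
$\kappa>\kappa_W$. Finally, $\kappa\le\kappa_W$ is equivalent to
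$W\ge(\sqrt\kappa-1/\sqrt\kappa)/2$.
\end{proof}

\begin{remark}[Role of the coordinate costs]
\label{rem:role}
With $\psi=0$ in Theorem~\ref{thm:moments} and the bound $r_i(1-r_i)\le1/4$, the
same construction reaches $\kappa=4W^2+1$. The costs account for the remaining
interval up to $\kappa_W$. They reward coordinates that vanish exactly, and
\eqref{eq:pointwise} shows that such coordinates may be counted as pinned
without weakening \eqref{eq:pinned}.
\end{remark}

\subsection{Drift and Degenerate Diffusion}

Let $a\in\cA_\kappa$ with $\kappa<\kappa_W$, and let $f\in\R^d$ satisfy the
componentwise condition $\max_i|f_i|\le2N$ of \cite{kim2026}. For $h>0$ with
$Nh\le(\kappa_W-\kappa)/(\kappa_W-1)$, put $a_h=(a-NhI)/(1-Nh)$. This restriction
on $h$ ensures that $a_h\in\cA_{\kappa_W}$. Define
\begin{align*}
 \cB^h_{a,f}v(x):={}&
 \frac{2R_W(1-Nh)}{h^2}\sum_{z\in Q_W}p_{a_h}(z)\,[v(x+hz)-v(x)]\\
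 &+\sum_{i=1}^d\sum_{\pm}\frac{N\pm f_i/2}{h}\,[v(x\pm he_i)-v(x)].
\end{align*}
The combined operator retains one Poisson clock for all controls.

\begin{corollary}
\label{cor:drift}
The operator $\cB^h_{a,f}$ is a Markov generator with jumps in $hQ_W$. Its total
rate, including null jumps, is
\[
 \Lambda_h=\frac{2R_W(1-Nh)}{h^2}+\frac{2dN}{h}.
\]
For $v$ with bounded derivatives through order four,
$\cB^h_{a,f}v=\tr(aD^2v)+f\cdot\nabla v+O(h^2)$, uniformly in $x$, $a$, and $f$.
\end{corollary}

\begin{proof}
The rates are nonnegative and sum to $\Lambda_h$. By \eqref{eq:jump-law} and the
symmetry of $p_{a_h}$, the first sum equals $\tr((a-NhI)D^2v)+O(h^2)$. The second
equals $f\cdot\nabla v+Nh\Delta v+O(h^2)$.
\end{proof}

The error is uniform in the coefficients, so infima and suprema of these
operators give monotone consistent schemes for Bellman and Isaacs equations.
For degenerate matrices, a fixed stencil leaves an error whose worst case can
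now be computed.

\begin{corollary}
\label{cor:degenerate}
For every $d\ge2$, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item The least $\nu>0$ such that $b+\nu I\in\cK(Q_W)$ for all
$0\preceq b\preceq I$ is $\nu_W$.
\item The optimal consistency error is
\[
 \max_{0\preceq b\preceq I}\ \min_{c\in\cK(Q_W)}\norm{b-c}=\frac1{\kappa_W+1}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The matrices in (i) form the set $\nu\cA_{1+1/\nu}$, so (i) follows from
Theorem~\ref{thm:width} and \eqref{eq:identities}. For (ii), put
$\eps=1/(\kappa_W+1)$ and $c=\eps I+(1-2\eps)b$. Then $c\in\eps\cA_{\kappa_W}$
and $\norm{b-c}=\eps\norm{I-2b}\le\eps$. Conversely, take $b=uu^\top$ with $u$
as in the proof of Theorem~\ref{thm:width}. For $c\in\cK(Q_W)$,
\eqref{eq:obstruction} gives
$0\le\tr(cM_W)\le-\mu_-+(\mu_++\mu_-)\norm{b-c}$. Thus $\norm{b-c}\ge\eps$.
\end{proof}

\section{The Minimal Number of Directions}
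\label{sec:count}

A single matrix needs only $O(d^2)$ directions by Theorem~\ref{thm:jump-law}.
A stencil that serves every control needs many more. We first prove a lower
bound by averaging over rotations and then match it with random directions.
Both bounds involve
\[
 G_d(\kappa):=\max_{a\in\cA_\kappa}\frac{(\tr a/d)^{d/2}}{\sqrt{\det a}}\ge1.
\]
Let $\sigma$ be the uniform probability measure on the unit sphere, and write
$\widehat z=z/|z|$. For $b\succ0$ and a Borel function $\varphi\ge0$ on the
sphere, integrating $\varphi(\widehat x)$ over the unit ball and substituting
$x=b^{1/2}y$ gives
\begin{equation}
 \int\varphi\dd\sigma
 =\sqrt{\det b}\int\varphi\Bigl(\frac{b^{1/2}y}{|b^{1/2}y|}\Bigr)
 |b^{1/2}y|^{-d}\dd\sigma(y).
 \label{eq:polar}
\end{equation}

\subsection{Control-Independent Sampling Laws}

The lower bound holds for any common law of jumps that is reweighted according
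to the control.

\begin{theorem}
\label{thm:weights}
Let $\mu$ be a probability measure on $\R^d\setminus\{0\}$. Suppose that for each
$a\in\cA_\kappa$ there is a Borel weight $w_a\ge0$ with
$\int w_a(z)zz^\top\dd\mu(z)=a$. Then for some $a\in\cA_\kappa$, the probability
density $\omega_a(z):=w_a(z)|z|^2/\tr a$ satisfies
\[
 \int\omega_a^2\dd\mu\ge G_d(\kappa).
\]
In particular, $K_d(\kappa)\ge G_d(\kappa)$.
\end{theorem}

\begin{proof}
Let $a_0$ attain $G_d(\kappa)$, and put
$J(a)=\int(\widehat z^\top a^{-1}\widehat z)^{-d/2}\dd\mu(z)$. For a uniformly
random orthogonal matrix $O$, Fubini's theorem and \eqref{eq:polar} with
$\varphi=1$ and $b=a_0^{-1}$ give $\E J(Oa_0O^\top)=\sqrt{\det a_0}$. Fix a
rotation $a$ of $a_0$ with $J(a)\le\sqrt{\det a}$. The moment condition implies
\[
 \int\widehat z^\top a^{-1}\widehat z\;\omega_a\dd\mu=\frac d{\tr a}.
\]
Jensen's inequality for $t\mapsto t^{-d/4}$, followed by the Cauchy--Schwarz
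inequality, yields
\[
 \Bigl(\frac{\tr a}d\Bigr)^{d/4}
 \le\int(\widehat z^\top a^{-1}\widehat z)^{-d/4}\omega_a\dd\mu
 \le J(a)^{1/2}\Bigl(\int\omega_a^2\dd\mu\Bigr)^{1/2}.
\]
This proves the first claim. For an admissible stencil of $K$ nonzero vectors,
take $\mu$ uniform on it. Every probability density with respect to $\mu$ is at
most $K$, so $\int\omega_a^2\dd\mu\le K$.
\end{proof}

Thus the reweighted Monte Carlo estimator has relative variance at least
$G_d(\kappa)-1$ on the test function $|x|^2$ for some control.

\subsection{Random Stencils}

The upper bound depends on the following estimate, which is proved in
Appendix~\ref{app:sphere}.

\begin{lemma}
\label{lem:sphere}
If $M$ is symmetric and $\tr(aM)<0$ for some $a\in\cA_\kappa$, then
\[
 \sigma\{z:z^\top Mz<0\}\ge\eps_d:=\frac{10^{-6}}{d^{3/2}G_d(\kappa)}.
\]
\end{lemma}

Independent directions therefore violate every potential separating inequality
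once there are enough of them.

\begin{theorem}
\label{thm:count}
There is an absolute constant $C$ such that, for all $d\ge2$ and $\kappa>1$,
\begin{equation}
 G_d(\kappa)\le K_d(\kappa)\le
 Cd^{7/2}\,G_d(\kappa)\log\bigl(d\,G_d(\kappa)\bigr).
 \label{eq:count-bounds}
\end{equation}
\end{theorem}

\begin{proof}
The lower bound is in Theorem~\ref{thm:weights}. Put $L=D/\eps_d\ge10^6$ and
$K=\lceil3L\log L\rceil$, so that $K\le L^2$. Let $\cZ$ consist of $K$
independent samples from $\sigma$. A nonzero quadratic form vanishes only on a
$\sigma$-null set, so $\cK(\cZ)$ almost surely has full dimension $D$.

If such a cone does not contain $\cA_\kappa$, one of its facets has an inner
normal $M$ with $\tr(aM)<0$ for some $a\in\cA_\kappa$. The facet contains $D-1$
linearly independent generators $zz^\top$, which determine the normalized $M$ up
to sign. Fix the indices of these generators and the sign, and condition on the
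corresponding samples. By Lemma~\ref{lem:sphere}, the other samples all satisfy
$z^\top Mz\ge0$ with probability at most $(1-\eps_d)^{K-D+1}$. The probability
that $\cZ$ is not admissible is consequently at most
\[
 2\binom K{D-1}(1-\eps_d)^{K-D+1}
 \le K^De^{-\eps_dK+D}
 \le L^{2D}L^{-3D}e^D<1.
\]
Hence $K_d(\kappa)\le K$, which gives \eqref{eq:count-bounds}.
\end{proof}

\subsection{Growth with the Dimension}

The exponential rate is governed by the largest ratio of arithmetic to geometric
mean on $[1,\kappa]$. This is Specht's ratio $S(\kappa)$ \cite{specht1960}.

\begin{corollary}
\label{cor:growth}
One has $\kappa^{-1/2}S(\kappa)^{d/2}\le G_d(\kappa)\le S(\kappa)^{d/2}$.
Consequently:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item for fixed $\kappa$, formula \eqref{eq:count-formula} holds;
\item for $\kappa=\kappa(d)$, the number $K_d(\kappa)$ is polynomially bounded in
$d$ if and only if $\kappa=1+O(\sqrt{\log d/d})$;
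\item for fixed $\kappa$, the least Euclidean radius of a $\kappa$-admissible
stencil in $\Z^d$ is of exact order $\sqrt d$.
\end{enumerate}
\end{corollary}

\begin{proof}
The logarithm of the ratio defining $G_d$ is convex in the logarithms of the
eigenvalues of $a$. Its maximum is therefore attained with all eigenvalues in
$\{1,\kappa\}$, and
\[
 G_d(\kappa)=\max_{0\le j\le d}H(j/d)^{d/2},
 \qquad H(p):=\bigl(1+(\kappa-1)p\bigr)\kappa^{-p}.
\]
The maximum of $H$ on $[0,1]$ occurs where $1+(\kappa-1)p=(\kappa-1)/\log\kappa$
and equals $S(\kappa)$. Taking $j=\lceil pd\rceil$ at this point gives the lower
bound on $G_d$. Part (i) now follows from Theorem~\ref{thm:count}.

The choice $p=1/2$ and Hoeffding's lemma give
\[
 \log\cosh\bigl(\tfrac12\log\kappa\bigr)\le\log S(\kappa)\le\tfrac18(\log\kappa)^2.
\]
Thus $\log S(\kappa)$ is comparable to $(\kappa-1)^2$ for $\kappa\le2$. Together
with \eqref{eq:count-bounds} and the monotonicity of $K_d$ in $\kappa$, this
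proves (ii).

For (iii), Theorem~\ref{thm:width} gives radius $W_d(\kappa)\sqrt d$. Conversely,
choose $t>0$, depending only on $\kappa$, with
$\sum_{n\in\Z}e^{-tn^2}\le S(\kappa)^{1/4}$. The ball of radius $r$ about the
origin contains at most $e^{tr^2}S(\kappa)^{d/4}$ lattice points. If they form an
admissible stencil, then $tr^2\ge\frac d4\log S(\kappa)-\frac12\log\kappa$.
\end{proof}

The classical stencil with directions $e_i$ and $e_i\pm e_j$ serves all
diagonally dominant matrices \cite{kushner2001}. This includes every $a$ with
$\norm{a-I}\le d^{-1/2}$, and hence the ratio $(\sqrt d+1)/(\sqrt d-1)$. By
Corollary~\ref{cor:growth}(ii) and Lemma~\ref{lem:adaptive}, no monotone scheme
with polynomially many queries can increase $\kappa-1$ by more than a factor of
order $\sqrt{\log d}$. Table~\ref{tab:values} evaluates the formulas for small
widths.

\begin{table}[tbhp]
\centering
\small
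\caption{Largest ellipticity ratio and least artificial viscosity for $Q_W$, in
every dimension $d\ge2$. The last two columns give the exponential growth base
of the minimal number of directions and of the full cube.}
\label{tab:values}
\begin{tabular}{ccccc}
\toprule
$W$ & $\kappa_W$ & $\nu_W$ & $\sqrt{S(\kappa_W)}$ & $2W+1$\\
\midrule
1 & $5.828$ & $0.2071$ & $1.20$ & 3\\
2 & $17.944$ & $0.0590$ & $1.60$ & 5\\
3 & $37.974$ & $0.0270$ & $2.03$ & 7\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Conclusion}
\label{sec:discussion}

The minimal width of a monotone stencil is decided in the plane. Biased signs,
a diagonal viscosity, and a suitably distributed displacement attain the planar
threshold in every dimension, with one jump rate for all controls. Dimension
enters through the number of directions, which grows exponentially at every
fixed ellipticity ratio above one. A frozen policy can thus be discretized with
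$O(d^2)$ shifts of optimal width, whereas a monotone evaluation of Pucci's
operator needs exponentially many.

Two questions remain. The proof of Theorem~\ref{thm:moments} is by duality, and a
polynomial-time construction of the law $p_a$ would be needed for computation in
high dimensions. We also do not know the least cardinality of an admissible
stencil that is required to have the minimal width.

\appendix

\section{Proof of the Spherical Measure Estimate}
\label{app:sphere}

We first record a bound for traceless forms.

\begin{lemma}
\label{lem:traceless}
If $B\ne0$ is symmetric and $\tr B=0$, then each of the sets $\{z^\top Bz>0\}$
and $\{z^\top Bz<0\}$ has $\sigma$-measure at least $1/60$.
\end{lemma}

\begin{proof}
Let $\beta_i$ be the eigenvalues of $B$, let $g_i$ be independent standard
Gaussian variables, and put $Y=\sum_i\beta_ig_i^2=\sum_i\beta_i(g_i^2-1)$. The
first set has measure $\Pp(Y>0)$. We have $\E Y=0$, $\E Y^2=2\sum_i\beta_i^2$,
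and
\[
 \E Y^4=48\sum_i\beta_i^4+12\Bigl(\sum_i\beta_i^2\Bigr)^2\le15(\E Y^2)^2.
\]
H\"older's inequality gives $(\E|Y|)^2\ge(\E Y^2)^3/\E Y^4\ge\E Y^2/15$. Also,
$\frac12\E|Y|=\E[Y\one_{\{Y>0\}}]\le(\E Y^2\,\Pp(Y>0))^{1/2}$. Hence
$\Pp(Y>0)\ge1/60$. Replace $B$ by $-B$ for the second set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
Suppose first that $\tr M\le0$. Either $M$ is a negative multiple of $I$, or
Lemma~\ref{lem:traceless} applies to $M-(\tr M/d)I\succeq M$. In both cases the
measure is at least $1/60$.

Now let $\tr M>0$. Since $\tr(aM)<0$, the least eigenvalue $\lambda_{\min}$ of
$M$ is negative. The function $t\mapsto\tr(M(I+tM)^{-1})$ is positive at $0$ and
tends to $-\infty$ as $t\uparrow1/|\lambda_{\min}|$. Choose a zero $t>0$ in this
interval and set $b=(I+tM)^{-1}\succ0$. Then $b\ne I$ and
$\tr b=\tr(b(I+tM))=d$. For $\bar a=(d/\tr a)\,a$, we have
$\tr(b^{-1}\bar a)=d+t\tr(\bar aM)<d$. The arithmetic--geometric mean inequality
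gives $\det(b^{-1}\bar a)\le1$, and therefore
\[
 \sqrt{\det b}\ge\sqrt{\det\bar a}\ge1/G_d(\kappa).
\]

For a unit vector $y$, put $r(y)=|b^{1/2}y|$ and $z=b^{1/2}y/r(y)$. Then
$t\,z^\top Mz=z^\top b^{-1}z-1=r(y)^{-2}-1$. Let $A=\{y:1<r(y)\le1+1/d\}$. By
\eqref{eq:polar},
\begin{equation}
 \sigma\{z^\top Mz<0\}
 =\sqrt{\det b}\int_{\{r>1\}}r^{-d}\dd\sigma
 \ge\frac{\sigma(A)}{e\,G_d(\kappa)}.
 \label{eq:shell}
\end{equation}
This is enough if $\sigma(A)\ge1/120$.

Otherwise, Lemma~\ref{lem:traceless} with $B=b-I$ shows that
$\sigma\{r<1\}\ge1/60$ and $\sigma\{r>1+1/d\}\ge1/120$. The great circle through
two independent uniform points thus meets both sets with probability at least
$1/7200$. Since $\norm b\le\tr b=d$, the function $r$ is $\sqrt d$-Lipschitz.
Every circle meeting both sets therefore contains an arc of length at least
$d^{-3/2}$ in $A$. By rotation invariance, the expected fraction of the circle
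lying in $A$ equals $\sigma(A)$. Hence $\sigma(A)\ge d^{-3/2}/(14400\pi)$.
Substituting in \eqref{eq:shell} and using $14400\pi e<10^6$ completes the proof.
\end{proof}

\end{document}
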